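# A short proof of the diffusion limit of random walk Metropolis algorithms on hierarchical targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Bédard's diffusion limit for the random walk Metropolis algorithm on a hierarchical target. A Gaussian integration by parts splits a component of the chain exactly into a martingale and a drift. Both are identified by following one scalar statistic over a fixed number of iterations, and the martingale central limit theorem then yields the diffusion. The argument uses no generators, no separate proof of tightness, and no second derivatives of the target. It requires weaker assumptions than the original, and gives the limit of the mixing component as a by-product.

AMS subject classifications: Primary 60F17; secondary 60J22, 65C40.

Keywords: averaging; diffusion process; Gaussian integration by parts; local asymptotic normality; optimal scaling; weak convergence

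## 1. Introduction

The performance of a random walk Metropolis (RWM) algorithm depends on the variance of its proposals. Since the work of Roberts, Gelman and Gilks [12] on targets with i.i.d. components, this variance has commonly been chosen by deriving a diffusion limit in high dimensions and maximizing its speed.

Bédard [3] extended this approach to hierarchical targets, whose components are i.i.d. given a mixing component. Her main result, Theorem 2 of [3], is a Langevin limit whose speed depends on the mixing component. Its proof, the only one we know of, compares generators. It rests on four lemmas and a proposition that control the remainders of several second-order expansions, and on convergence, compactness and core theorems from [8].

Other methods are available in neighbouring settings. Product targets have been treated through differentiability in quadratic mean [7] and Dirichlet forms [15]. Their limiting acceptance rates and jumping distances also follow from the symmetry arguments of [6]. Changes of measure from a Gaussian law are studied in [10], and targets with two scales in fixed dimension in [4]. These results do not cover the hierarchical case.

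In this paper, we prove Bédard's theorem from an exact martingale decomposition and three short lemmas:

1. The mixing component does not move on the diffusive time scale.
2. The log acceptance ratio depends on the state, asymptotically, only through the mixing component and its score.
3. This score asymptotically follows an ergodic one-dimensional chain, so that it can be averaged out.

Several ideas are borrowed. Combining a martingale invariance principle with the continuity of an integral equation is the strategy of [10], and the integration by parts is Stein's identity [13]. The first lemma uses the spectral inequality behind Ball's notion of Markov type [1]; the slow motion it describes was found by Kamatani [9] for scale mixtures of normals. The second lemma is Le Cam's square-root argument (see [14], Theorem 7.2), which was brought to optimal scaling in [7]. Averaging over blocks of iterations appears in [11] and [4]. All three lemmas are proved here in full.

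Section 2 introduces the sampler and the assumptions. The theorems are stated in Section 3 and discussed in Section 4. Appendix A derives them from the lemmas of Appendix B.

## 2. Framework

Let $X_1$ have density $f_1$ and, given $X_1$, let $\underline{\mathbf X}=(X_2,X_3,\ldots)$ be i.i.d. with density $f(\cdot|X_1)$. The target is the density of $(X_1,\ldots,X_n)$,

$$\pi(\mathbf x)=f_1(x_1)\prod_{i=2}^n f(x_i|x_1). \tag{1}$$

Fix $\ell>0$ and start the sampler at $\mathbf X[0]=(X_1,\ldots,X_n)$. Iteration $j\ge0$ draws a standard normal vector $\mathbf Z[j]\in\mathbb R^n$ and a uniform $U[j]\in(0,1)$, independent of each other and of the past, and sets

$$\mathbf Y[j]=\mathbf X[j]+\frac{\ell}{\sqrt n}\mathbf Z[j],\qquad \Lambda[j]=\log\frac{\pi(\mathbf Y[j])}{\pi(\mathbf X[j])},\qquad A[j]=\mathbb 1\{U[j]\le e^{\Lambda[j]}\}.$$

The next state $\mathbf X[j+1]$ is $\mathbf Y[j]$ if $A[j]=1$, and $\mathbf X[j]$ otherwise. This chain is stationary and reversible. We suppress its dependence on $n$, and a symbol written without its time index refers to $j=0$.

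### 2.1. Conditions on the target

Denote the two scores and their Fisher informations by

$$s(\theta,x)=\tfrac{\partial}{\partial\theta}\log f(x|\theta),\qquad I(\theta)=\int s^2(\theta,x)f(x|\theta)\,\mathrm dx,$$

$$b(\theta,x)=\tfrac{\partial}{\partial x}\log f(x|\theta),\qquad J(\theta)=\int b^2(\theta,x)f(x|\theta)\,\mathrm dx.$$

We abbreviate $I(X_1)$ and $J(X_1)$ to $I$ and $J$. Note that $J>0$, since a density on $\mathbb R$ is not constant. The diffusion limit needs three conditions.

**(H1)** The set $\mathcal X_1=\{f_1>0\}$ is an open interval on which $f_1$ is continuous. On $\mathbb R\times\mathcal X_1$, the function $f(x|\theta)$ is positive and $\mathcal C^1$ in each variable separately.

**(H2)** The function $I(\cdot)$ is locally integrable on $\mathcal X_1$, $\mathbb E[J]<\infty$, and $b(\theta,\cdot)$ is Lipschitz for each $\theta\in\mathcal X_1$.

**(H3)** $X_1$ is almost surely a measurable function of $\underline{\mathbf X}$.

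All three follow from Section 2.1 of [3]. Condition (H1), the Lipschitz property and $\mathbb E[J]<\infty$ are contained in the assumptions made there. So is $\mathbb E[I]<\infty$, which gives local integrability because $f_1$ is positive and continuous. It is also assumed there that $\mathbb V(X_1|\mathbf X_{2:n})\to_p0$. By the conditional Chebyshev inequality, $\mu_n=\mathbb E[X_1|\mathbf X_{2:n}]\to_pX_1$, which gives (H3).

One further assumption of [3] is used for the mixing component only.

**(H4)** Almost surely, the conditional density $g^{(n)}$ of $\tilde X_1=\sqrt n(X_1-\mu_n)$ given $\mathbf X_{2:n}$ converges almost everywhere to a continuous density $g_1=g_1(\cdot|\underline{\mathbf X})$.

### 2.2. The two time scales

As in [3], the mixing component is magnified and observed in real time, while the whole chain is observed with time accelerated by a factor $n$:

$$\tilde W_1^{(n)}(t)=\tilde X_1[\lfloor t\rfloor],\qquad W_i^{(n)}(t)=X_i[\lfloor nt\rfloor].$$

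Here $\tilde X_1[j]=\sqrt n\{X_1[j]-\mu_n(\mathbf X_{2:n}[j])\}$. We write $\Rightarrow$ for weak convergence, with the Skorokhod topology on paths, and $\Phi$ for the standard normal distribution function.

## 3. Limits of the RWM algorithm

The theorems are numbered as in [3]. The second is the main one, and its proof does not use the first.

**Theorem 1.** *Assume* (H1)–(H4). *Then $\tilde W_1^{(n)}\Rightarrow\tilde W_1$. Given $\underline{\mathbf X}$, the process $\tilde W_1$ starts from the density $g_1$. At each positive integer time it proposes, from its position $x$, a candidate $y\sim\mathcal N(x,\ell^2)$, which it accepts with probability*

$$\Phi\left(\frac{\log\frac{g_1(y)}{g_1(x)}-\frac{\ell^2}{2}J}{\ell J^{1/2}}\right)+\frac{g_1(y)}{g_1(x)}\,\Phi\left(\frac{-\log\frac{g_1(y)}{g_1(x)}-\frac{\ell^2}{2}J}{\ell J^{1/2}}\right). \tag{2}$$

*Proof.* See Appendix A.2. □

The rule (2) goes back to [2]. Since $\mu_n\to_pX_1$, the quantity $\tilde\gamma(\mu)$ of [3] is our $J$. Now define

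$$\gamma(\theta,z)=z^2I(\theta)+J(\theta),\qquad \upsilon(\ell,\theta)=2\ell^2\,\mathbb E\left[\Phi\left(-\tfrac\ell2\gamma^{1/2}(\theta,Z_1)\right)\right]\le\ell^2. \tag{3}$$

**Theorem 2.** *Assume* (H1)–(H3) *and fix $i\ge2$. Let $W_1(t)=X_1$ for all $t$, and let $W_i$ solve*

$$\mathrm dW_i(t)=\upsilon^{1/2}(\ell,W_1(t))\,\mathrm dB(t)+\tfrac12\upsilon(\ell,W_1(t))\,b(W_1(t),W_i(t))\,\mathrm dt,\qquad W_i(0)=X_i, \tag{4}$$

*where $B$ is a Brownian motion independent of $(X_1,X_i)$. Then $W_1^{(n)}(t)\to_pW_1(t)$ for every $t$, and $(X_1,W_i^{(n)})\Rightarrow(X_1,W_i)$.*

*Proof.* See Appendix A.1. □

The statement in [3] gives (4) conditionally on $W_1(t)$ and leaves the evolution of $W_1$ unspecified. Theorem 2 adds that $W_1$ is constant, which determines the law of the limit.

**Remark 3.** *In Appendix A.2 of* [3], *an expectation given the past of the first two components is evaluated by integrating the other components against their law given the present value of the first. This step needs justification, since the pair is not Markovian and past moves of the first component carry information about the others. In our proof, the averaging in Lemma B.3 takes its place.*

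**Remark 4.** *Equations* (B.5) *and* (B.6) *below show that the acceptance rate $\mathbb E[A]$ tends to $\mathbb E[\upsilon(\ell,X_1)]/\ell^2$, as in Corollary 6 of* [3]. *The proofs are unchanged if $Z_1$ is replaced throughout by $\kappa_1Z_1$ with $\kappa_1>0$, which gives Corollary 7 of* [3].

## 4. Discussion

The simplification has two sources. First, the drift is obtained exactly, so neither a test function nor the acceptance function has to be expanded. Second, the log ratio is expanded only once, and only in probability. Its quadratic term comes from the fact that densities integrate to one, and the same expansion describes how the score moves.

The weaker assumptions also cover the gamma-normal target of Section 4.2 in [3], which lies outside the framework of that paper. There $f(\cdot|\theta)$ is the $\mathcal N(0,1/\theta)$ density, so $b(\theta,x)=-\theta x$, $I(\theta)=1/(2\theta^2)$, $J(\theta)=\theta$, and $n^{-1}\sum_{i=2}^nX_i^2\to1/X_1$. Hence (H1)–(H3) hold for every gamma density $f_1$.

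## A. Appendix: Proofs of the theorems

Besides the classical limit theorems, we use three standard facts.

- *Stein's identity* ([13], Lemma 1). If $Z\sim\mathcal N(0,1)$ and $h$ is locally absolutely continuous with $\mathbb E|h'(Z)|<\infty$, then $\mathbb E[Zh(Z)]=\mathbb E[h'(Z)]$.
- *The martingale CLT* ([8], Chapter 7, Theorem 1.4). Let $M_n$ be càdlàg martingales started at 0, and let $v\ge0$ be a constant. If $\mathbb E\sup_{r\le t}|M_n(r)-M_n(r-)|\to0$ and $[M_n](t)\to_pvt$ for all $t$, then $M_n\Rightarrow v^{1/2}B$.
- *Lebesgue's differentiation theorem* ([5], Section II.2). The indefinite integral of a locally Bochner integrable function is norm differentiable almost everywhere, with derivative equal to the integrand.

Throughout, $T>0$ is arbitrary. Bounding a maximum by an $\ell^p$ norm shows that any stationary sequence $\eta[j]$ satisfies

$$\mathbb E\max_{j\le nT}|\eta[j]|\le(nT+1)^{1/p}\|\eta\|_p. \tag{A.1}$$

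### A.1. Proof of Theorem 2

The claim about $W_1^{(n)}$ is a case of Lemma B.1. By symmetry we take $i=2$. Write $\beta(\theta,x)=\frac12\upsilon(\ell,\theta)b(\theta,x)$ for the drift in (4).

*Step 1: an exact decomposition.* Let $\psi(y)=e^y\mathbb 1\{y<0\}$ and

$$D[j]=b(Y_1[j],Y_2[j])\,\psi(\Lambda[j]),$$

where $b(\theta,\cdot)=0$ for $\theta\notin\mathcal X_1$. Since $\psi^2(y)\le e^y$, integrating first over $\mathbf X$ gives

$$\mathbb E[D^2]\le\mathbb E\left[b^2(Y_1,Y_2)\frac{\pi(\mathbf Y)}{\pi(\mathbf X)}\right]\le\mathbb E[J]<\infty. \tag{A.2}$$

As a function of $Z_2$, the acceptance probability $1\wedge e^\Lambda$ is locally Lipschitz, with derivative $\ell D/\sqrt n$ almost everywhere. Stein's identity therefore gives $\mathbb E[Z_2A\,|\,\mathbf X]=\ell\,\mathbb E[D\,|\,\mathbf X]/\sqrt n$. Consequently

$$W_2^{(n)}(t)=X_2+M_n(t)+\frac{\ell^2}{n}\sum_{j<\lfloor nt\rfloor}D[j], \tag{A.3}$$

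where

$$M_n(t)=\sum_{j<\lfloor nt\rfloor}\left(\frac{\ell}{\sqrt n}Z_2[j]A[j]-\frac{\ell^2}{n}D[j]\right)$$

is a martingale for the filtration generated by $\mathbf X[0]$ and $(\mathbf Z[j],U[j])_{j<\lfloor nt\rfloor}$. By (A.2) and Doob's inequality, $\sup_{t\le T}|W_2^{(n)}(t)|=O_p(1)$.

*Step 2: the martingale.* The terms $\ell^2D[j]/n$ with $j\le nT$ have expected sum of squares $O(1/n)$. They are thus negligible in both the jumps and the quadratic variation of $M_n$. Applying (A.1) to $Z_2[j]$ with $p=4$, we get

$$\mathbb E\sup_{t\le T}|M_n(t)-M_n(t-)|\to0. \tag{A.4}$$

Moreover, uniformly in $t\le T$,

$$\begin{aligned}[M_n](t)&=\frac{\ell^2}{n}\sum_{j<\lfloor nt\rfloor}Z_2^2[j]A[j]+o_p(1)\\&=\int_0^t\upsilon(\ell,W_1^{(n)}(r))\,\mathrm dr+o_p(1)=t\,\upsilon(\ell,X_1)+o_p(1).\end{aligned} \tag{A.5}$$

The second equality is Lemma B.3. The third follows from Lemma B.1 and bounded convergence.

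*Step 3: the drift.* By Lemma B.3, the last term of (A.3) equals $\int_0^t\beta(W_1^{(n)}(r),W_2^{(n)}(r))\,\mathrm dr+o_p(1)$ uniformly in $t\le T$; the final incomplete time step is negligible by (A.1). To replace $W_1^{(n)}(r)$ by $X_1$, put

$$e_n(r)=\left|\beta(W_1^{(n)}(r),W_2^{(n)}(r))-\beta(X_1,W_2^{(n)}(r))\right|.$$

For fixed $r$ and $x$, Lemma B.1 gives $\beta(W_1^{(n)}(r),x)-\beta(X_1,x)\to_p0$. Both terms are Lipschitz in $x$, with constants whose law does not depend on $n$, so the convergence is uniform over bounded sets of $x$. The law of $W_2^{(n)}(r)$ does not depend on $n$ either. Hence $e_n(r)\to_p0$, and $\int_0^T(e_n\wedge1)\to_p0$.

Also $\int_0^Te_n^2=O_p(1)$, because $\mathbb E[\beta^2(X_1,X_2)]<\infty$ and $\sup_{t\le T}|W_2^{(n)}(t)|=O_p(1)$. By the Cauchy–Schwarz inequality,

$$\int_0^Te_n\le\int_0^T(e_n\wedge1)+\left(\int_0^Te_n^2\int_0^T(e_n\wedge1)\right)^{1/2}\to_p0.$$

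Thus (A.3) becomes

$$W_2^{(n)}(t)=X_2+M_n(t)+R_n(t)+\int_0^t\beta(X_1,W_2^{(n)}(r))\,\mathrm dr,\qquad\sup_{t\le T}|R_n(t)|\to_p0. \tag{A.6}$$

*Step 4: conclusion.* For integer $T$, the convergences (A.4)–(A.6) amount to countably many statements $\mathbb E[\xi_n]\to0$ with $\xi_n\ge0$, once errors that vanish in probability are truncated at 1. Every subsequence therefore has a further subsequence along which all of them hold conditionally on $(X_1,X_2)=(\theta,x)$, for almost every $(\theta,x)$. Under these conditional laws $M_n$ is still a martingale, and the martingale CLT gives

$$x+M_n+R_n\Rightarrow x+\upsilon^{1/2}(\ell,\theta)B.$$

Consider the map sending a path $y$ to the solution $w$ of $w(t)=y(t)+\int_0^t\beta(\theta,w(r))\,\mathrm dr$. Since $\beta(\theta,\cdot)$ is Lipschitz, Gronwall's lemma makes this map continuous for locally uniform convergence, and hence Skorokhod continuous at continuous paths. By (A.6) and the continuous mapping theorem, $W_2^{(n)}$ converges under each conditional law to the solution of (4). Integrating over $(\theta,x)$ completes the proof, as the limit does not depend on the subsequence. □

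### A.2. Proof of Theorem 1

We use the notation of Lemmas B.2 and B.3, and show that $\tilde X_1$ is asymptotically an affine function of the score $S$.

By (H4) and Scheffé's lemma, the law of $(\tilde X_1,\underline{\mathbf X})$ converges in total variation to the law whose first coordinate has conditional density $g_1$. Hence $\tilde X_1$ is tight, and $(g^{(n)}-g_1)(\tilde X_1+u)\to_p0$ for each $u$. Since $g^{(n)}(\tilde X_1+u)=g^{(n)}(\tilde X_1)e^{\lambda(u,0)}$, Lemma B.2 yields

$$g_1(\tilde X_1+u)=g_1(\tilde X_1)\exp\{uS-u^2I/2\}+o_p(1). \tag{A.7}$$

The vector $(g_1,I,\tilde X_1,S)$ is tight in $C(\mathbb R)\times\mathbb R^3$. Any weak limit point satisfies (A.7) without error for all rational $u$, and so for all $u$. The pair $(g_1,I)$ does not depend on $n$, and $g_1$ is a probability density. It follows that, almost surely, $I>0$ and $g_1$ is a normal density with variance $1/I$.

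Let $\nu$ be the mean of $g_1$. It is invariant under finite permutations of $\underline{\mathbf X}$, so it is a function of $X_1$ by the Hewitt–Savage law applied given $X_1$. Taking $u=1$ in (A.7) gives $\tilde X_1=\nu-S/I+o_p(1)$. By stationarity and (B.2), $\tilde X_1[j]=\nu-S[j]/I+o_p(1)$ for each $j$.

By (B.5), the finite-dimensional distributions of $\tilde X_1[j]$ thus converge to those of $V[j]=\nu-S^*[j]/I$. This implies Skorokhod convergence, since all jumps occur at integer times. The variable $V[0]$ has conditional density $g_1$, and the limiting recursion reads

$$V[j+1]=V[j]+\ell Z_1[j]A^*[j],\qquad\Lambda^*[j]=\log\frac{g_1(V[j]+\ell Z_1[j])}{g_1(V[j])}+\ell J^{1/2}N[j]-\frac{\ell^2}{2}J.$$

Finally, $\mathbb E[1\wedge e^{a+\sigma N}]=\Phi(a/\sigma)+e^{a+\sigma^2/2}\Phi(-\sigma-a/\sigma)$ for $\sigma>0$. Integrating out $N[j]$ and $U[j]$ therefore gives (2). □

## B. Appendix: Auxiliary results

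Conditions (H1)–(H3) are in force. In statements involving $o_p(1)$, we ignore events of vanishing probability such as $\{Y_1\notin\mathcal X_1\}$.

**Lemma B.1.** *If $F:\mathcal X_1\to\mathbb R$ is Borel and $k=k_n=o(n^2)$, then $F(X_1[k])-F(X_1)\to_p0$.*

*Proof.* Let $\mathcal H$ be the set of $F\in L^2(f_1)$ with $\|F(X_1[k])-F(X_1)\|_2\to0$. By stationarity it is a closed subspace, and it contains the products of its bounded elements.

For $\varphi\in\mathcal C_c^\infty(\mathbb R)$, put $G(\mathbf x)=\frac1{n-1}\sum_{i=2}^n\varphi(x_i)$. The transition operator $P$ is a self-adjoint contraction of $L^2(\pi)$, and $1-y^k\le k(1-y)$ on $[-1,1]$. Hence

$$\|G(\mathbf X[k])-G(\mathbf X)\|_2^2=2\langle G,(1-P^k)G\rangle\le2k\langle G,(1-P)G\rangle\le k\|G(\mathbf Y)-G(\mathbf X)\|_2^2.$$

Given $\mathbf X$, the differences $\varphi(Y_i)-\varphi(X_i)$ are independent, with means and variances uniformly $O(1/n)$. The right side is thus $O(k/n^2)$, which tends to 0. Also $G(\mathbf X)$ is within $O(n^{-1/2})$ in $L^2$ of $\bar\varphi(X_1)=\mathbb E[\varphi(X_2)|X_1]$, and likewise at time $k$. Therefore $\bar\varphi\in\mathcal H$.

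If $F\perp\mathcal H$, then for all $p$ and all $\varphi_2,\ldots,\varphi_p\in\mathcal C_c^\infty(\mathbb R)$,

$$\mathbb E\Big[F(X_1)\prod_{i=2}^p\varphi_i(X_i)\Big]=\mathbb E\Big[F(X_1)\prod_{i=2}^p\bar\varphi_i(X_1)\Big]=0.$$

So $\mathbb E[F(X_1)|\underline{\mathbf X}]=0$, and $F=0$ by (H3). Thus $\mathcal H=L^2(f_1)$. For a general Borel $F$, apply this to $\arctan F$. □

For the next lemma, write $s_i=s(X_1,X_i)$ and $b_i=b(X_1,X_i)$, and define

$$S=\frac1{\sqrt n}\sum_{i=2}^ns_i,\qquad N=\frac{\sum_{i=3}^nb_iZ_i}{(\sum_{i=3}^nb_i^2)^{1/2}},\qquad\lambda(u,c)=\log\frac{\pi\big(X_1+\frac u{\sqrt n},\,\mathbf X_{2:n}+\frac c{\sqrt n}\mathbf Z_{2:n}\big)}{\pi(\mathbf X)},$$

with $N=Z_3$ if its denominator vanishes. Then $\Lambda=\lambda(\ell Z_1,\ell)$, and $N$ is exactly standard normal and independent of $(\mathbf X,Z_1,Z_2,U)$.

**Lemma B.2.** *Let $c\in\mathbb R$, and let $u$ be a constant or a fixed Borel function of $Z_1$. Then*

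$$\lambda(u,c)=uS+cJ^{1/2}N-\tfrac12(u^2I+c^2J)+o_p(1). \tag{B.1}$$

*Moreover, $S\Rightarrow\mathcal N(0,I)$ conditionally on $(X_1,X_2)$.*

*Proof.* Let $q_\theta=f^{1/2}(\cdot|\theta)\in L^2(\mathbb R)$. Its derivatives in $\theta$ and in $x$ are $\dot q_\theta=sq_\theta/2$ and $q'_\theta=bq_\theta/2$, with squared norms $I(\theta)/4$ and $J(\theta)/4$. By (H1) and (H2), $\theta\mapsto q_\theta$ is an indefinite Bochner integral of $\dot q_\theta$, so it is differentiable in $L^2$ at almost every $\theta$. By bounded convergence, it suffices to argue conditionally on $Z_1$ and on $X_1=\theta$, for such a $\theta$ with $I(\theta),J(\theta)<\infty$.

Let $\delta=n^{-1/2}$ and $\tau_aq=q(\cdot+a)$. Translations are strongly continuous isometries of $L^2$, so for every $z$,

$$\frac{\tau_{\delta cz}q_{\theta+\delta u}-q_\theta}{\delta}=\tau_{\delta cz}\frac{q_{\theta+\delta u}-q_\theta}{\delta}+cz\int_0^1\tau_{r\delta cz}q'_\theta\,\mathrm dr\ \longrightarrow\ u\dot q_\theta+czq'_\theta$$

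in $L^2$, with norm $O(1+|z|)$. Define the i.i.d. variables

$$\rho_i=\frac{q_{\theta+\delta u}(X_i+\delta cZ_i)}{q_\theta(X_i)}-1,\qquad\sigma_i=us_i+cb_iZ_i.$$

Dominated convergence in $z$ shows that $\sqrt n\rho_2\to\sigma_2/2$ in mean square. Put $v=\mathbb E[\sigma_2^2]=u^2I+c^2J$.

Densities integrate to one, so $\mathbb E[(1+\rho_2)^2]=1$, and $2n\mathbb E[\rho_2]=-n\mathbb E[\rho_2^2]\to-v/4$. In particular $\mathbb E[\sigma_2]=0$. It follows that

$$2\sum_{i=2}^n\rho_i=\frac1{\sqrt n}\sum_{i=2}^n\sigma_i-\frac v4+o_p(1),\qquad\sum_{i=2}^n\rho_i^2\to_p\frac v4,\qquad\max_i|\rho_i|\to_p0.$$

The first relation holds because the error has vanishing mean and variance. The second is the law of large numbers, together with $n\rho_2^2\to\sigma_2^2/4$ in $L^1$. The third follows from a union bound and the uniform integrability of $n\rho_2^2$.

Since $2\log(1+\rho)=2\rho-\rho^2+o(\rho^2)$ and $f_1$ is continuous at $\theta$,

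$$\lambda(u,c)=\log\frac{f_1(\theta+\delta u)}{f_1(\theta)}+2\sum_{i=2}^n\log(1+\rho_i)=\frac1{\sqrt n}\sum_{i=2}^n\sigma_i-\frac v2+o_p(1).$$

This is (B.1), because $n^{-1}\sum_{i=3}^nb_i^2\to J$. The case $(u,c)=(1,0)$ shows that $s_i$ is centred given $X_1$, so the last claim is the central limit theorem. □

**Lemma B.3.** *With $D$ and $\beta$ as in Appendix A.1, let $\eta[j]$ be either of the sequences*

$$\ell^2Z_2^2[j]A[j]-\upsilon(\ell,X_1[j]),\qquad\ell^2D[j]-\beta(X_1[j],X_2[j]).$$

*Then $\mathbb E\max_{k\le nT}\big|\frac1n\sum_{j<k}\eta[j]\big|\to0$.*

*Proof. Step 1: a fixed number of iterations.* The pair $(X_1,X_2)$ has a fixed density, and translations are continuous in $L^1_{\mathrm{loc}}(\mathbb R^2)$. Applying this to $\arctan F$ gives $F(Y_1,Y_2)\to_pF(X_1,X_2)$ for every Borel $F$. By stationarity and induction, for each fixed $j$,

$$F(X_1[j],X_2[j])\to_pF(X_1,X_2),\qquad F(Y_1[j],Y_2[j])\to_pF(X_1,X_2). \tag{B.2}$$

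To see how $S$ moves, let $\Delta(\mathbf x)=\log\{\pi(x_1+n^{-1/2},\mathbf x_{2:n})/\pi(\mathbf x)\}$. By (B.1),

$$\begin{aligned}\Delta(\mathbf X)&=\lambda(1,0)=S-I/2+o_p(1),\\ \Delta(\mathbf Y)&=\lambda(\ell Z_1+1,\ell)-\lambda(\ell Z_1,\ell)=S-\ell IZ_1-I/2+o_p(1).\end{aligned}$$

By stationarity and (B.2), the first line also gives $\Delta(\mathbf X[1])=S[1]-I/2+o_p(1)$. As $\mathbf X[1]$ is $\mathbf Y$ when $A=1$ and $\mathbf X$ otherwise, we obtain $S[1]=S-\ell IZ_1A+o_p(1)$. Using stationarity and (B.2) again, for each fixed $j$,

$$\Lambda[j]=\ell Z_1[j]S[j]+\ell J^{1/2}N[j]-\tfrac{\ell^2}2\gamma(X_1,Z_1[j])+o_p(1), \tag{B.3}$$

$$A[j]=\mathbb 1\{U[j]\le e^{\Lambda[j]}\},\qquad S[j+1]=S[j]-\ell IZ_1[j]A[j]+o_p(1). \tag{B.4}$$

The vectors $\omega[j]=(Z_1[j],Z_2[j],N[j],U[j])$ are i.i.d. and independent of $\mathbf X[0]$. Their entries are independent, with laws that do not depend on $n$.

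Define $(S^*,\Lambda^*,A^*)$ by (B.3)–(B.4) without the error terms. The initial value $S^*[0]$ is $\mathcal N(0,I)$ given $(X_1,X_2)$, and is independent of the $\omega[j]$. The recursion is continuous outside the null events $\{U[j]=e^{\Lambda^*[j]}\}$. Lemma B.2, the continuous mapping theorem and induction on $m$ give

$$(S[j],\Lambda[j],A[j],\omega[j])_{j<m}\Rightarrow(S^*[j],\Lambda^*[j],A^*[j],\omega[j])_{j<m}, \tag{B.5}$$

jointly with any finite family of Borel functions of $(X_1,X_2)$.

The function $\psi$ is continuous except at 0, and $\Lambda^*[j]\ne0$ almost surely because $J>0$. By (B.2) and (B.5), $(\eta[j])_{j<m}\Rightarrow(\eta^*[j])_{j<m}$, where $\eta^*[j]$ is respectively

$$\ell^2Z_2^2[j]A^*[j]-\upsilon(\ell,X_1),\qquad b(X_1,X_2)\left\{\ell^2\psi(\Lambda^*[j])-\tfrac12\upsilon(\ell,X_1)\right\}.$$

*Step 2: the limit averages to zero.* Condition on $X_1$. The Markov chain $S^*$ is stationary, since $(X_1,S^*[j])$ is the weak limit of $(X_1[j],S[j])$. If $I=0$, then $S^*\equiv0$. If $I>0$, its proposals have a positive density and each is accepted with positive probability, so it can enter any set of positive Lebesgue measure in one step. In both cases the stationary chain $(S^*[j],\omega[j])$ is irreducible, and hence ergodic.

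Given also $Z_1$, we have $\Lambda^*\sim\mathcal N(-v/2,v)$ with $v=\ell^2\gamma(X_1,Z_1)$. The density $p$ of this law satisfies $e^yp(y)=p(-y)$. Thus $\psi(\Lambda^*)$ and $\mathbb 1\{\Lambda^*\ge0\}$ both have conditional mean $\Phi(-v^{1/2}/2)$. Their sum is $1\wedge e^{\Lambda^*}$, so

$$\ell^2\,\mathbb E[A^*|X_1]=2\ell^2\,\mathbb E[\psi(\Lambda^*)|X_1]=\upsilon(\ell,X_1). \tag{B.6}$$

Since $Z_2$ is independent of $(X_1,A^*)$, Birkhoff's ergodic theorem gives $\frac1m\sum_{j<m}\eta^*[j]\to0$ almost surely, in both cases.

*Step 3: blocks.* The sequence $\eta[j]$ is stationary and, by (A.2), bounded in $L^2$ uniformly in $n$. Cutting the sum into blocks of length $m$ gives

$$\mathbb E\max_{k\le nT}\Big|\frac1n\sum_{j<k}\eta[j]\Big|\le T\,\mathbb E\Big|\frac1m\sum_{j<m}\eta[j]\Big|+\frac mn\,\mathbb E\max_{j\le nT}|\eta[j]|.$$

Let $n\to\infty$. The last term vanishes by (A.1) with $p=2$. By Step 1 and uniform integrability, the first term tends to $T\,\mathbb E|\frac1m\sum_{j<m}\eta^*[j]|$. This tends to 0 as $m\to\infty$, by Step 2 and the same $L^2$ bound. □
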